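# Superlinear convergence of a least-norm trust region method for the extended linear complementarity problem is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Li asked for a local convergence theory of their self-adaptive trust region method without strict complementarity. We study the method under their positive definiteness hypothesis, with least-norm subproblem solutions and small regularization parameters. It then converges at least linearly from every starting point, and quadratically if the limit is strictly complementary. Without strict complementarity, superlinear convergence of a given run is undecidable. Fix any generalized gradient of the Fischer–Burmeister function at the origin and any recursively enumerable set $\mathcal J$. We construct one problem and a sequence of starting points, arbitrarily close to one solution, such that the $j$th run reaches this solution in finitely many steps if $j\in\mathcal J$, and converges to it only linearly otherwise. A second example gives linear convergence from an open set of starting points, whichever generalized gradients are used.

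*Keywords:* extended linear complementarity, trust region method, strict complementarity, superlinear convergence, undecidability

*MSC 2020:* 90C33, 65K05, 03D35

## 1. Introduction

Given real $n\times n$ matrices $M,N,A$ and a vector $h\in\mathbb R^n$, the extended linear complementarity problem (XLCP) of Mangasarian and Pang [12] asks for $x,y\in\mathbb R^n$ with

$$AMx-ANy\geqslant h,\quad x\geqslant0,\quad y\geqslant0,\quad\langle x,y\rangle=0.\tag{1}$$

Its theory was developed further by Gowda [10] and Solodov [16]. Yu and Li [19] add a slack vector $z$, put $w=(x,y,z)$, and solve the equation

$$\Phi(w)=\begin{pmatrix}(\varphi(x_i,y_i))_{i=1}^n\\ AMx-ANy-h-z\\ \max(-z,0)\end{pmatrix}=0,\tag{2}$$

where $\varphi(a,b)=a+b-\sqrt{a^2+b^2}$ is the Fischer–Burmeister function [8]. We call the zeros of $\Phi$ solutions. Their method minimizes $\Psi=\frac12\|\Phi\|^2$ with a trust region radius proportional to $\|\Phi\|$. Its local analysis assumes that

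$$AMN^TA^T\ \text{is positive definite}\tag{3}$$

and that the solution is strictly complementary, meaning $x^*+y^*>0$ and $z^*>0$. Their paper ends by asking for a local result without strict complementarity.

One point needs to be settled first. When $z^*>0$, the last block of (2) vanishes near $w^*$. The Jacobian is therefore singular, contrary to [19, Lemma 4.1]. In fact no solution is BD-regular, as [19, Theorem 4.1] requires. The trust region subproblem can thus have many solutions. We take the one of least norm, which is the limit of the Levenberg–Marquardt steps when the radius is inactive.

For smooth underdetermined equations with surjective Jacobian, least-norm Newton steps [3] converge quadratically [17]. So do Levenberg–Marquardt steps under a local error bound [18]. For nonsmooth equations with nonisolated solutions, superlinear convergence has been obtained with constrained subproblems [2], [7], bundles of linearizations [5] and correction steps [6]; see also [14]. Linear convergence is known to occur at critical solutions, where the error bound fails [9]. It has also been observed numerically for a Gauss–Newton method in semidefinite programming [1]. Under (3), however, an error bound holds and every linearization of (2) is solvable.

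We show that even in this favourable setting there is no computable criterion for superlinear convergence of a run. The main result, Theorem 4.2, concerns exact least-norm steps, small regularization parameters, and an arbitrary but fixed choice from $\partial\varphi(0,0)$. It shows that the method can simulate any register machine in an arbitrarily small neighbourhood of a degenerate solution. Each step of the machine reduces the error by a factor bounded away from zero, and halting produces the exact solution.

Encoding machines in piecewise linear dynamics is an established idea [4], [11]. Here the dynamics cannot be chosen freely: each step is an orthogonal projection in one fixed metric, onto a subspace dictated by $\varphi$. The main work is to construct this metric. We know of no earlier undecidability result for the rate of a Newton-type method on linear complementarity data.

Section 2 contains preliminaries, and Section 3 states the algorithm and proves global linear convergence. Section 4 treats the local rate. Section 5 gives an example in which linear convergence persists on an open set, and Section 6 concludes.

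## 2. Some preliminaries

The generalized gradient of $\varphi$ at the origin is the disc $\mathcal D$ with centre $(1,1)$ and radius one. All vectors of $\mathcal D$ are nonnegative and nonzero. Fix $\nu_0\in\mathcal D$ and put
$$\nu(0)=\nu_0,\qquad \nu(q)=\nabla\varphi(q)=(1,1)^T-q/\|q\|\quad(q\ne0).$$
Then

$$\nu(q)\in\mathcal D,\qquad \nu(tq)=\nu(q)\ \ (t>0),\qquad \nu(q)^Tq=\varphi(q).\tag{4}$$

Moreover, $\varphi(q)<0$ exactly when $q$ has a negative coordinate, and $\varphi(q)>0$ exactly when both coordinates are positive.

Every element of the C-subdifferential $\partial_C\Phi(w)$ has the form
$$H=\begin{pmatrix}D_a&D_b&0\\ AM&-AN&-I\\0&0&D_z\end{pmatrix}.$$
Here $D_a=\operatorname{diag}(a_i)$ and $D_b=\operatorname{diag}(b_i)$, with $(a_i,b_i)\in\partial\varphi(x_i,y_i)$. The $i$th entry of the diagonal matrix $D_z$ is $-1$ if $z_i<0$, is $0$ if $z_i>0$, and lies in $[-1,0]$ if $z_i=0$. We say that $H$ is *selected by $\nu$* if $(a_i,b_i)=\nu(x_i,y_i)$ for all $i$.

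For every such $H$ we have $\nabla\Psi(w)=H^T\Phi(w)$. The gradient $\nabla\Psi$ is globally Lipschitz continuous, because $\varphi^2$ is continuously differentiable, positively homogeneous of degree two, and smooth away from the origin.

**Lemma 2.1.** *Assume (3). There is a constant $\Gamma>0$ such that, for all $w$ and all $H\in\partial_C\Phi(w)$, the equation $\Phi(w)+Hd=0$ has a solution with $\|d\|\leqslant\Gamma\|\Phi(w)\|$. In particular, $\nabla\Psi(w)=0$ implies $\Phi(w)=0$.*

*Proof.* We first show, following [19], that the leading $2n\times2n$ block of $H$ is nonsingular. If $(\lambda,\zeta)$ is in its left kernel, then $M^TA^T\zeta=-D_a\lambda$ and $N^TA^T\zeta=D_b\lambda$. Hence
$$\zeta^TAMN^TA^T\zeta=-\sum_i a_ib_i\lambda_i^2\leqslant0.$$
So $\zeta=0$, and then $\lambda=0$. By compactness of $\mathcal D$, the inverses of these blocks are uniformly bounded.

Take $d_z=\max(-z,0)$ and solve the first $2n$ equations for $(d_x,d_y)$. The last assertion follows from $\|\Phi\|^2=-\nabla\Psi^Td$. □

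**Lemma 2.2.** *There are unit vectors $q_0,q_1\in\mathbb R^2$ such that, with $\nu_1=\nu(q_0)$,*
$$\nu_0^Tq_0=0,\qquad\nu_1^Tq_1=0,\qquad\varphi(q_1)<0,$$
*and none of $\nu_0$, $\nu(-q_0)$, $\nu(q_1)$ is orthogonal to $q_1$.*

*Proof.* A line through the origin orthogonal to a vector of $\mathcal D$ misses the open positive quadrant and contains a unit vector with a negative coordinate. Choose such vectors $q_0\perp\nu_0$ and $q_1\perp\nu_1$. Then $\varphi(q_0)<0$, $\varphi(q_1)<0$ and $\varphi(-q_0)\leqslant0$.

A vector of $\mathcal D$ orthogonal to $q_1$ is a positive multiple of $\nu_1$. By (4), its inner product with $q_0$ is negative. However, $\nu_0^Tq_0=0$ and $\nu(-q_0)^Tq_0=-\varphi(-q_0)\geqslant0$. Finally, $\nu(q_1)^Tq_1=\varphi(q_1)\ne0$. □

For $u=(u_1,\dots,u_m)\in(\mathbb R^2)^m$, write $\varphi(u)=(\varphi(u_i))_{i=1}^m$. Let $G$ be symmetric positive definite of order $2m$, and put $\|u\|_G^2=u^TGu$. Define $T_G(u)$ as the $G$-orthogonal projection of $u$ onto the subspace $\{u':\nu(u_i)^Tu_i'=0\text{ for all }i\}$. Thus $u'=T_G(u)$ if and only if

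$$\nu(u_i)^Tu_i'=0\quad\text{and}\quad\bigl(G(u-u')\bigr)_i\in\mathbb R\,\nu(u_i)\qquad(i=1,\dots,m).\tag{5}$$

The map $T_G$ is positively homogeneous and satisfies $\|T_G(u)\|_G\leqslant\|u\|_G$. It does not change when $G$ is multiplied by a positive number.

A *register machine* has finitely many registers holding nonnegative integers, and finitely many instructions. One instruction halts. Each of the others is of one of two kinds:

- add one to a register and jump;
- test a register, make one jump if it is zero, and otherwise subtract one and make another jump.

We use the following classical fact [13].

**Lemma 2.3.** *For every recursively enumerable set $\mathcal J$ of nonnegative integers there is a register machine which, started with contents $(j,0,\dots,0)$, halts if and only if $j\in\mathcal J$.*

## 3. Algorithm model and its global convergence

The following is the method of [19] with least-norm subproblem solutions. The index $k$ counts accepted steps, and $\Phi_k=\Phi(w_k)$.

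**Algorithm 3.1.**

*Step 0.* Choose $w_0$ and $\eta,c\in(0,1)$. Set $k=0$.

*Step 1.* Stop if $\nabla\Psi(w_k)=0$. Choose $H_k\in\partial_C\Phi(w_k)$. If $H_k$ is nonsingular, put $\mu_k=0$. Otherwise choose $\mu_k>0$ with $H_k+\mu_kI$ nonsingular. Set $p=0$.

*Step 2.* Let $d$ be the solution of least Euclidean norm of

$$\min\ \tfrac12\|\Phi_k+H_kd\|^2\quad\text{subject to}\quad\|d\|\leqslant\Delta:=c^p\|(H_k+\mu_kI)^{-1}\|\,\|\Phi_k\|.\tag{6}$$

*Step 3.* Put $\mathrm{Ared}=\Psi(w_k)-\Psi(w_k+d)$ and $\mathrm{Pred}=\Psi(w_k)-\frac12\|\Phi_k+H_kd\|^2$. If $\mathrm{Ared}\geqslant\eta\,\mathrm{Pred}$, set $w_{k+1}=w_k+d$, increase $k$ by one, and go to Step 1. Otherwise increase $p$ by one and go to Step 2.

From now on, all problems satisfy (3), and we assume that

$$\mu_k\leqslant1/\Gamma\quad\text{for all }k.\tag{7}$$

The next lemma shows that under (7) the first radius does not cut off the least-norm Newton step. The slow convergence found below is therefore not caused by a radius that is too small.

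**Lemma 3.1.** *Every trial step satisfies $\|d\|\leqslant\Gamma\|\Phi_k\|$. If $H_k$ is singular, the first trial step is the least-norm solution of $\Phi_k+H_kd=0$. This step is accepted if and only if $\|\Phi(w_k+d)\|\leqslant\sqrt{1-\eta}\,\|\Phi_k\|$.*

*Proof.* The bound is clear if $\Delta\leqslant\Gamma\|\Phi_k\|$, and follows from Lemma 2.1 otherwise. If $H_k$ is singular, then $1/\mu_k$ is an eigenvalue of $(H_k+\mu_kI)^{-1}$. By (7), the first radius is at least $\Gamma\|\Phi_k\|$. The optimal value of (6) is then zero, so $\mathrm{Pred}=\Psi(w_k)$. □

**Theorem 3.1.** *Assume (3) and (7). There are constants $\theta<1$ and $C$, independent of $w_0$, such that Algorithm 3.1 stops at or converges to a solution $\bar w$, and*

$$\|\Phi_{k+1}\|\leqslant\theta\|\Phi_k\|,\qquad C^{-1}\|\Phi_k\|\leqslant\|w_k-\bar w\|\leqslant C\|\Phi_k\|.\tag{8}$$

*Proof.* The argument is the usual one for trust region methods. Let $\bar d$ be the vector given by Lemma 2.1, and put $t=\min\{1,\Delta/(\Gamma\|\Phi_k\|)\}$. Since $t\bar d$ is feasible in (6), we have $\mathrm{Pred}\geqslant t\Psi(w_k)$.

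Let $\ell$ be a Lipschitz constant of $\nabla\Psi$. Since $\mathrm{Pred}\leqslant-\nabla\Psi(w_k)^Td$, we also have $\mathrm{Ared}\geqslant\mathrm{Pred}-\ell\Delta^2/2$. A trial step is therefore accepted whenever
$$\Delta\leqslant\min\{\Gamma,(1-\eta)/(\ell\Gamma)\}\,\|\Phi_k\|.$$
The first radius is at least $\|\Phi_k\|/(\|H_k\|+1/\Gamma)$, and the norms $\|H_k\|$ are uniformly bounded. So the accepted value of $t$ is bounded below by a positive constant. This proves the first inequality in (8).

By Lemma 3.1, the step lengths are dominated by a geometric series. This gives convergence and the upper bound on $\|w_k-\bar w\|$. The lower bound holds because $\Phi$ is Lipschitz continuous. □

In particular, (8) with $k=0$ is a global error bound for (2).

## 4. Local convergence rate

We count finite termination as superlinear convergence. We first recover the conclusion intended in [19].

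**Theorem 4.1.** *Assume (3) and (7). If the limit $\bar w$ of an infinite run of Algorithm 3.1 is strictly complementary, then the convergence is Q-quadratic.*

*Proof.* Near $\bar w$, the map $\Phi$ is smooth and its last block vanishes. By Lemma 3.1, the first trial step satisfies $\|\Phi(w_k+d)\|=O(\|d\|^2)=O(\|\Phi_k\|^2)$. It is accepted for large $k$, and (8) gives the result. □

We now drop strict complementarity. The first step is to show that every map $T_G$ occurs inside a problem satisfying (3).

**Lemma 4.1.** *Let $G$ be symmetric of order $2m$, with $G-3I$ positive definite. There are an XLCP with $n=3m$, $A=I$ and $MN^T$ symmetric positive definite, a solution $w^*$ with $z^*>0$, and a linear map $L$ with $\|Lu\|=\|u\|_G$, for which the following holds.*

*Let $\|u\|_G<1$, let $w=w^*+Lu$, and let $H$ be selected by $\nu$ at $w$. Then $\|\Phi(w)\|=\|\varphi(u)\|$, the matrix $H$ is singular, and the least-norm solution of $\Phi(w)+Hd=0$ is $d=L(T_G(u)-u)$.*

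*Proof.* Split $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in\mathbb R^m$ and $x'',y''\in\mathbb R^{2m}$. Identify $u$ with $(x',y')$. Since $\|x'-y'\|^2\leqslant2\|u\|^2$, there is a square matrix $B$ with

$$\|u\|_G^2=\|u\|^2+\|x'-y'\|^2+\tfrac12\|Bu\|^2.\tag{9}$$

Write $Bu=B_1x'+B_2y'$, and put
$$M=\begin{pmatrix}I&0\\B_1&I\end{pmatrix},\qquad N=\begin{pmatrix}I&-(B_1+B_2)^T\\-B_2&I+B_2(B_1+B_2)^T\end{pmatrix}.$$
Then
$$MN^T=\begin{pmatrix}I&-B_2^T\\-B_2&I+B_2B_2^T\end{pmatrix},$$
which is symmetric positive definite.

Let $\mathbf 1$ denote a vector of ones. Set $x^*=(0,\mathbf 1)$, $y^*=0$, $z^*=\mathbf 1$ and $h=Mx^*-\mathbf 1$. Let $Lu$ have the $x$-, $y$- and $z$-components
$$(x',-\tfrac12Bu),\qquad(y',0),\qquad(x'-y',\tfrac12Bu).$$
By (9), $\|Lu\|=\|u\|_G$.

At $w=w^*+Lu$ we have $x''>0$, $y''=0$, $z>0$ and $Mx-Ny-h=z$. So only the first $m$ components of $\Phi(w)$ can be nonzero, and the last $n$ rows of $H$ vanish. By (4), the equation $\Phi(w)+Hd=0$ reads
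$$\nu(u_i)^T(u_i+d_{u_i})=0\ \ (i\leqslant m),\qquad d_{y''}=0,\qquad d_z=(d_{x'}-d_{y'},\ Bd_u+d_{x''}).$$
For fixed $d_u$, the norm of $d$ is least when $d_{x''}=-\frac12Bd_u$, that is, when $d=Ld_u$. Minimizing $\|Ld_u\|=\|d_u\|_G$ then gives $d_u=T_G(u)-u$. □

The next lemma allows us to prescribe the vectors $Gu$ in (5) on a subspace.

**Lemma 4.2.** *Let $F$ and $\Lambda$ be matrices of the same size such that $W=\Lambda^TF$ is symmetric positive definite. Then $GF=\Lambda$ for some symmetric positive definite $G$.*

*Proof.* The matrix $F$ has full column rank. Put
$$G=\Lambda W^{-1}\Lambda^T+I-F(F^TF)^{-1}F^T.$$
This matrix is symmetric positive semidefinite, and $GF=\Lambda$. If $u^TGu=0$, then $u=F\xi$ for some $\xi$, and $\Lambda^Tu=W\xi=0$. Hence $u=0$. □

Now fix a register machine with $r$ registers. Encode the contents $(k_1,\dots,k_r)$ by
$$s=(s_0,s_1,\dots,s_r)=(1,2^{-k_1},\dots,2^{-k_r}),$$
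and let $\mathcal S$ be the set of all such vectors.

Draw the flow chart with one vertex for each instruction and one arc for each jump. Replace every arc by a directed path of seven arcs through six new *inner* vertices. We call these paths *links*. The resulting graph has no undirected cycle shorter than seven. All distances below are undirected.

A *configuration* is a pair $(v,s)$, where $v$ is a vertex and $s\in\mathcal S$. Passing along an arc $e$ replaces $s$ by $R_es$. On the first arc of a link, $R_e$ performs the required addition or subtraction, if any. On the other arcs, $R_e=I$. In all cases $R_e$ is diagonal with entries in $\{\frac12,1,2\}$.

At a vertex $v$ testing register $l$, put $\tau_v(s)=4s_l-3s_0$. This equals $1$ if the register is zero and is at most $-1$ otherwise. Give the two outgoing arcs the corresponding signs $\sigma_e=1$ and $\sigma_e=-1$. At all other vertices, put $\tau_v(s)=s_0$ and $\sigma_e=1$. A configuration $(v,s)$ always leaves along the arc $e$ with $\sigma_e\tau_v(s)>0$.

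**Lemma 4.3.** *There are an integer $m$, constants $c_1,c_2>0$, and linear maps $F_v\colon\mathbb R^{r+1}\to(\mathbb R^2)^m$, one for each vertex, with the following properties.*

(i) *For every configuration $(v,s)$, both $\|F_vs\|$ and $\|\varphi(F_vs)\|$ lie in $[c_1,c_2]$.*

(ii) *For every sufficiently small $\rho>0$ there is a symmetric positive definite $G$ such that*
$$T_G(F_vs)=\begin{cases}\rho\,F_{v'}s'&\text{if }(v,s)\text{ is followed by }(v',s'),\\0&\text{if }v\text{ is the halting vertex.}\end{cases}$$

*Proof.* Let $E$ be the direct sum of copies of $\mathbb R^{r+1}$, one for each vertex. Let $J_v$ be the inclusion of the copy belonging to $v$. We shall construct linear maps $F,\Lambda\colon E\to(\mathbb R^2)^m$ and put $F_v=FJ_v$. The map $F$ will give the iterates, and $\Lambda$ will give the vectors $G(u-u')$ in (5).

*Step 1: an inner product on $E$.* Define a symmetric bilinear form by
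$$\langle J_vs,J_vt\rangle=t^Ts,\qquad\langle J_vs,J_{v'}t\rangle=\rho\,t^TR_es\quad\text{for each arc }e=(v,v'),$$
and make the copies at distinct nonadjacent vertices orthogonal. For small $\rho$ this form is positive definite. Let $W$ be its matrix.

For an arc $e=(v,v')$, put
$$D_es=J_vs-\rho J_{v'}R_es.$$
Give the halting vertex $v$ an additional *terminal arc* $e$, which has no head, and put $D_es=J_vs$. By construction,

$$\langle D_es,J_{v'}t\rangle=0\quad\text{for all }s,t\text{ whenever }v'\text{ is the head of }e.\tag{10}$$

*Step 2: the map $F$.* We use two pairs for each vertex $\bar v$ and each $l\in\{0,\dots,r\}$. Fix $(\bar v,l)$ throughout this step and the next.

On every link choose one inner vertex at distance at least three from $\bar v$, and call it a *cut vertex*. This is possible because at most five inner vertices of a link lie within distance two of $\bar v$.

Take $q_0,q_1,\nu_1$ from Lemma 2.2. Define linear maps $g,\delta\colon E\to\mathbb R^2$ by
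$$g(J_vs)=\begin{cases}s_0q_1&\text{if }v=\bar v,\\ \sigma_e\tau_v(s)\,q_0&\text{if }e=(v,\bar v)\text{ is an arc},\\ s_0q_0&\text{if }v\text{ is a cut vertex},\\0&\text{otherwise,}\end{cases}\qquad
\delta(J_vs)=\begin{cases}s_lq_1&\text{if }v=\bar v,\\0&\text{otherwise.}\end{cases}$$
The two components of $F$ belonging to $(\bar v,l)$ are $g+\delta$ and $g$. Note that $F$ does not depend on $\rho$.

Suppose that a configuration $(v,s)$ leaves along $e$. Since $s_l>0$, the function $\nu$ takes the same value at both pairs. This value depends only on $e$, and we denote it by $\nu_e$:

| arc $e$ | $\nu_e$ |
|---|---|
| enters $\bar v$, or leaves a cut vertex | $\nu_1$ |
| leaves a predecessor of $\bar v$ but does not enter $\bar v$ | $\nu(-q_0)$ |
| leaves $\bar v$ | $\nu(q_1)$ |
| any other arc | $\nu_0$ |

We claim that

$$\nu_e\text{ is orthogonal to both pairs of the next configuration.}\tag{11}$$

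If the head of $e$ is $\bar v$, both pairs are multiples of $q_1$, and $\nu_e=\nu_1$.

If the head is a predecessor of $\bar v$ or a cut vertex, both pairs are multiples of $q_0$. In this case $g$ vanishes at the tail of $e$. Indeed, there are no short cycles, cut vertices are pairwise nonadjacent, and cut vertices have distance at least three from $\bar v$. So $\nu_e=\nu_0$.

At any other head, both pairs are zero. This proves (11).

*Step 3: the map $\Lambda$.* Let $\beta(\xi)=\langle\xi,J_{\bar v}\mathbf e_l\rangle$, where $\mathbf e_l$ is the $l$th coordinate vector. We seek a linear functional $\alpha$ on $E$ such that the map
$$\lambda(\xi)=\beta(\xi)q_1+\alpha(\xi)\nu_1$$
satisfies

$$\lambda(D_es)\in\mathbb R\,\nu_e\quad\text{for every arc }e\text{ and every }s.\tag{12}$$

Call the arcs in the first row of the table *free*. For a free arc we have $\beta(D_es)=0$. This follows from (10) if $e$ enters $\bar v$. Otherwise it holds because both ends of $e$ have distance at least two from $\bar v$. Hence (12) holds on the free arcs for every $\alpha$.

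For any other arc, Lemma 2.2 shows that $\nu_e$ is a nonzero multiple of $q_1+t_e\nu_1$ for some real $t_e$. So (12) reduces to

$$\alpha(D_es)=t_e\,\beta(D_es)\quad\text{for all arcs }e\text{ that are not free.}\tag{13}$$

Such an $\alpha$ exists provided that a relation $\sum_eD_es^{(e)}=0$ over the arcs that are not free forces every $s^{(e)}$ to vanish.

Each link contains a free arc. The ordinary arcs that are not free therefore form a forest. Suppose that $s^{(e)}\neq0$ for some ordinary arc. The ordinary arcs with $s^{(e)}\ne0$ form a forest with at least two leaves, and one of these leaves is not the halting vertex. Exactly one term of the sum has a component at that leaf. This component is nonzero because $R_e$ is invertible, a contradiction. Only the terminal arc remains, and its coefficient must vanish as well. Thus (13) is solvable.

The two components of $\Lambda$ belonging to $(\bar v,l)$ are $\lambda$ and $-\lambda$.

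*Step 4: the metric.* Let $\xi,\zeta\in E$, and let $\zeta_{\bar v,l}$ denote the coordinates of $\zeta$. Since $\|q_1\|=1$ and $\nu_1\perp q_1$, the two pairs belonging to $(\bar v,l)$ contribute
$$\lambda(\xi)^T(g+\delta)(\zeta)-\lambda(\xi)^Tg(\zeta)=\lambda(\xi)^T\delta(\zeta)=\langle\xi,J_{\bar v}\mathbf e_l\rangle\,\zeta_{\bar v,l}$$
to $(\Lambda\xi)^TF\zeta$. Summing over $(\bar v,l)$ gives $\langle\xi,\zeta\rangle$. Hence $\Lambda^TF=W$, and Lemma 4.2 provides a symmetric positive definite $G$ with $GF=\Lambda$.

Let $(v,s)$ leave along $e$. Put $u=F_vs$, and let $u'$ be the right-hand side in (ii). The first condition in (5) follows from (11), and is trivial for the terminal arc. The second follows from (12), since
$$G(u-u')=GFD_es=\Lambda D_es.$$
This proves (ii).

For (i), the upper bounds hold because $\mathcal S$ is bounded. The lower bounds hold because the second pair belonging to $(v,0)$ in $F_vs$ equals $q_1$, and $\varphi(q_1)\ne0$. □

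We can now prove the main result.

**Theorem 4.2.** *Let $\eta,c\in(0,1)$ and $\nu_0\in\partial\varphi(0,0)$, and let $\mathcal J$ be a recursively enumerable set of nonnegative integers. There exist an XLCP with $A=I$ and $MN^T$ symmetric positive definite, a solution $w^*$ with $z^*>0$, vectors $f,f'$, and constants $\rho\in(0,1)$ and $C$, with the following property.*

*Let $0<\varepsilon\leqslant1$ and let $j\geqslant0$ be an integer. Run Algorithm 3.1 from*
$$w_0=w^*+\varepsilon(f+2^{-j}f'),$$
*with $H_k$ selected by $\nu$ and with $\mu_k$ satisfying (7). Then every first trial step is accepted, and:*

(a) *if $j\in\mathcal J$, the algorithm stops at $w^*$ after finitely many steps;*

(b) *if $j\notin\mathcal J$, the algorithm never stops, and $C^{-1}\varepsilon\rho^k\leqslant\|w_k-w^*\|\leqslant C\varepsilon\rho^k$ for all $k$.*

*If $\nu_0$ has algebraic coordinates, then all entries of $M,N,h,w^*,f,f'$ can be chosen algebraic.*

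*Proof.* Apply Lemma 4.3 to the machine of Lemma 2.3. The constants $c_1,c_2$ do not depend on $\rho$. We may therefore choose a small rational $\rho$ with $\rho c_2/c_1\leqslant\sqrt{1-\eta}$. Multiply the resulting matrix $G$ by an integer so that $G-3I$ is positive definite, and apply Lemma 4.1. Choose a rational $\varepsilon_0>0$ such that $\varepsilon_0\|F_vs\|_G<1$ for all configurations.

Let $(v_k,s^{(k)})$ be the successive configurations of the machine on input $j$. Since $s^{(0)}=(1,2^{-j},1,\dots,1)$, we have
$$\varepsilon_0LF_{v_0}s^{(0)}=f+2^{-j}f'$$
with $f,f'$ independent of $j$. We claim that, up to and including the halting configuration,

$$w_k=w^*+\varepsilon\varepsilon_0\rho^kLF_{v_k}s^{(k)}.\tag{14}$$

This holds for $k=0$. Suppose that it holds for $k$. By Lemmas 4.1 and 4.3(i), $\Phi_k\ne0$, so the algorithm does not stop at $w_k$.

By Lemmas 3.1, 4.1 and 4.3(ii), the first trial point is the right-hand side of (14) for $k+1$, unless $v_k$ is the halting vertex, in which case it is $w^*$. In both cases its residual is at most
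$$\rho(c_2/c_1)\|\Phi_k\|\leqslant\sqrt{1-\eta}\,\|\Phi_k\|.$$
The step is therefore accepted. This proves (14) and (a). Assertion (b) follows from (14) and Lemma 4.3(i).

All data were obtained from $\nu_0$ and rational numbers by solving linear systems and taking square roots; for $B$ in (9), use a Cholesky factor. This proves the last assertion. □

**Corollary 4.1.** *Fix $\eta,c\in(0,1)$ and an algebraic $\nu_0\in\partial\varphi(0,0)$. Consider Algorithm 3.1 with $H_k$ selected by $\nu$ and with (7). There is one XLCP with algebraic data satisfying (3) for which no algorithm decides, given an algebraic starting point, whether the run converges superlinearly.*

*This remains true if the starting point is promised to lie in any prescribed neighbourhood of a known solution $w^*$, and the run is promised to have the limit $w^*$.*

*Proof.* Take a nonrecursive set $\mathcal J$ and a small rational $\varepsilon$ in Theorem 4.2. In case (b), the convergence is neither Q-superlinear nor R-superlinear. A decision procedure would therefore decide membership in $\mathcal J$. □

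## 5. An example with an open set of starting points

The runs in Theorem 4.2 pass through points where $\Phi$ is not differentiable. Linear convergence itself does not depend on such points. By Lemma 3.1, an accepted full step has residual ratio at most $\sqrt{1-\eta}$. We show that every smaller positive ratio occurs as a limit on an open set of runs.

**Theorem 5.1.** *Let $0<\rho<\sqrt{1-\eta}$. There are an XLCP with $n=3$, $A=I$ and $MN^T$ symmetric positive definite, and a nonempty open set $U$ whose closure contains a solution, with the following property.*

*For every run of Algorithm 3.1 that starts in $U$ and satisfies (7), the map $\Phi$ is differentiable at all iterates, every first trial step is accepted, and $\|\Phi_{k+1}\|/\|\Phi_k\|\to\rho$.*

*Proof.* For $\omega\in[0,\pi/2]$, put
$$q(\omega)=(\cos\omega,-\sin\omega),\qquad q'(\omega)=(-\sin\omega,\cos\omega).$$
Let $\gamma(\omega)$ be the polar angle of $\nu(q(\omega))=(1-\cos\omega,1+\sin\omega)$. Then
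$$\nu(q(\omega))\perp q'(\gamma(\omega)),\qquad\nu(q'(\omega))\perp q(\gamma(\omega)).$$

The function $\gamma$ maps $[0,\pi/2]$ into $(\pi/4,\pi/2]$. Its derivative is $-(1+t)/(3+2t)$, where $t=\sin\omega-\cos\omega\in[-1,1]$. So $\gamma$ is a contraction, and its fixed point $\omega_*$ lies in $(\pi/4,\pi/2)$.

The vectors $q_*=q(\omega_*)$ and $q_*'=q'(\omega_*)$ are linearly independent, and $\varphi(q_*)=\varphi(q_*')<0$. Choose $G$ so that they have equal $G$-norms and the cosine of their $G$-angle is $\rho$. Then
$$T_G(q_*)=\rho q_*',\qquad T_G(q_*')=\rho q_*.$$
Scale $G$ and apply Lemma 4.1 with $m=1$.

Near $w^*$, write $u=(x_1,y_1)$ and $\Phi=(\varphi(u),\chi(w),0)$, where $\chi$ is smooth. Consider the points satisfying

$$\|w-w^*\|<\kappa,\qquad\|\chi(w)\|<\kappa\|u\|,\qquad u/\|u\|\in\{q(\omega),q'(\omega)\}\ \text{ with }\ |\omega-\omega_*|<\kappa.\tag{15}$$

At these points $\Phi$ is differentiable. The first $2n$ rows of its Jacobian have full rank, by the proof of Lemma 2.1. They depend continuously on $u/\|u\|$ and on the other two pairs, and so does their pseudoinverse.

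Let $w^+$ be the first trial point. By Lemmas 3.1 and 4.1, $u^+/\|u\|$ tends to $\rho q_*'$ or $\rho q_*$, respectively, as $\kappa\to0$. The convergence is uniform on (15).

By (4), $u^+$ lies exactly on the line orthogonal to $\nu(u)$. For small $\kappa$ its direction is therefore $q'(\gamma(\omega))$ or $q(\gamma(\omega))$, respectively. The step also annihilates the linearization of $\chi$. Hence
$$\|w^+-w\|=O(\|u\|),\qquad\|\chi(w^+)\|=O(\|u\|^2).$$

Fix $\kappa$ so small that $\|u^+\|/\|u\|$ and $\|\Phi(w^+)\|/\|\Phi(w)\|$ lie in a compact subinterval of $(0,\sqrt{1-\eta})$. Let $U$ consist of the points of (15) with $\|w-w^*\|<\kappa/2$ and $\|u\|<\kappa'$. This set is open, and it contains $w^*+tLq_*$ for all small $t>0$.

For sufficiently small $\kappa'$, induction shows that all first trial steps are accepted and that (15) is preserved. Indeed, $\|u_k\|$ decreases geometrically, the total displacement is $O(\kappa')$, and $\|\chi(w_{k+1})\|=O(\|u_k\|^2)<\kappa\|u_{k+1}\|$.

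Finally, $\omega_k\to\omega_*$ and $\chi(w_k)/\|u_k\|\to0$. The gradients of $\varphi$ at the other two pairs tend to $(0,1)$, their value at $w^*$. The residual ratio therefore tends to $\rho$. □

## 6. Conclusion

Under (3) and (7), the method of Yu and Li with least-norm steps always converges at least linearly. It converges quadratically when the limit is strictly complementary. Strict complementarity cannot be dropped, even for an open set of starting points with $n=3$. For a fixed algebraic choice from $\partial\varphi(0,0)$, it also cannot be replaced by any decidable condition on the problem and the starting point that is necessary and sufficient for superlinear convergence.

The obstruction concerns least-norm steps in the full space of $(x,y,z)$. If $z\geqslant0$ is held fixed, the first two blocks of (2) form a square system whose generalized Jacobians are all nonsingular. The semismooth Newton method for that system is locally superlinearly convergent without strict complementarity [15].

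Two questions remain. The first is whether undecidability persists for runs on which $\Phi$ is always differentiable. The second is whether one can decide, for a given solution, that all runs starting near it converge superlinearly.
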